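# What a graph convolutional network forgets about its graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stacking-based model SStaGCN passes the votes of several base classifiers to a two-layer graph convolutional network (GCN). One motivation for its design is that a power of an adjacency matrix need not determine the matrix. We ask whether the nonlinear GCN itself determines its graph when all inputs and weights may be tried. It does, except when the depth is even and the self-loops have weight one, as in the standard configuration. In that case the network retains exactly the multiset of closed neighborhoods, whether its inputs are votes or real features. We then measure the loss. The largest number of graphs on $N$ nodes that share one network is exactly $(2\lfloor N/2\rfloor-1)!!$. For maximum degree $q$ it is at most $((1+o(1))q/e)^{N/2}$, and the constant $1/e$ is optimal. Up to isomorphism the largest number is $2^{\Theta(N)}$, whereas removing the ReLU raises it to $2^{\Omega(N\log N)}$.

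**Keywords:** Graph convolutional network; voting; identifiability; neighborhood reconstruction.

**Mathematics Subject Classification 2020:** 68T07, 05C60, 05C35

## 1. Introduction

Graph convolutional networks [14] classify nodes by alternating learned feature maps with multiplication by a normalized adjacency matrix. In the SStaGCN model of Cai, Xiong and Lv [6], classical classifiers first predict a class for each node from its features. Their predictions are aggregated, most successfully by voting, and the result is the input to a two-layer GCN.

Cai et al. motivate this design partly by an objection to AdaGCN [19], which works with powers of the propagation matrix. Since $A^\ell=B^\ell$ does not imply $A=B$, they argue, such a model loses structural information. This suggests a question about their own architecture:

*Which graphs are indistinguishable to a nonlinear GCN fed with votes, and how many such graphs can there be?*

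The $2\times2$ example in [6] does not settle this, because its two matrices have different powers once self-loops are added and the matrices are normalized. One might also expect a ReLU between two propagation steps to remove the ambiguity. We show that it removes much of it, but not all. Our contributions are the following.

- For every depth and every positive self-loop weight, we characterize the pairs of graphs on which a GCN always makes the same predictions. Distinct such pairs exist only at even depth with unit self-loops, which includes SStaGCN.
- We find the exact maximum number of mutually indistinguishable graphs for every $N$, and the asymptotically sharp growth rate under a degree bound.
- We show that the maximum number of isomorphism types is exponential with the ReLU and superexponential without it.

Section 2 discusses earlier work, and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

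## 2. Related Work

**Expressive power of graph convolutional networks**

Xu et al. [21] and Morris et al. [18] bounded message passing by the Weisfeiler–Leman test. Geerts et al. [11] studied degree-normalized GCNs in that framework and showed the value of a separate weight for a node's own features. Magner et al. [17] studied which graphons a deep GCN can distinguish. These limitations concern anonymous nodes. With node identifiers, sufficiently powerful message passing can recover the graph, as Loukas [16] showed. The obstruction studied here persists for arbitrary features, including identifiers.

Deleting the nonlinearities gives the model of Wu et al. [20], which depends on one matrix power. Azogagh et al. [4] studied graphs whose unnormalized adjacency matrices have the same square. The easy direction of our first theorem views two GCN layers as a pass from nodes to hyperedges and back, a pattern used in hypergraph networks [8].

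**Reconstruction from neighborhoods**

Sós asked which set systems are the neighborhood systems of graphs. Aigner and Triesch [1] and Hammack and Mullican [12] described all graphs with given neighborhoods in terms of certain node permutations. Their isomorphism types correspond to orbits of a group action [12, 15], or to conjugacy classes of polarities of the Kronecker double cover [13]. Fomin et al. [9] proved that a graph with no induced 4-cycle is determined by its multiset of closed neighborhoods. Borgwardt et al. [5] showed that the underlying set suffices.

These works describe the solutions and give criteria for uniqueness. We know of no earlier determination of the maximum number of solutions, or of its order of growth up to isomorphism. Our counting bounds have the square-root form familiar from bounds on perfect matchings [2].

## 3. The information retained by a GCN

### 3.1. Graph convolutional networks

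All graphs are simple and undirected, on a fixed set $V$ of $N$ nodes. We write $G=H$ when the edge sets coincide. Let $A$ be the adjacency matrix of $G$. For a self-loop weight $\gamma>0$, put

$$
\tilde A=A+\gamma I,\qquad d_v=\deg(v)+\gamma,\qquad \tilde D=\operatorname{diag}(d_v),\qquad \hat A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}.
$$

We attach the name of the graph to these symbols when necessary. The $L$-layer GCN with input $Z^{(0)}$ computes

$$
Z^{(l)}=\operatorname{ReLU}\big(\hat AZ^{(l-1)}W^{(l-1)}\big)\quad(1\le l<L),\qquad Z=\hat AZ^{(L-1)}W^{(L-1)}.\tag{1}
$$

The output $Z$ has $K\ge2$ columns. The predicted class of $v$ is the smallest index at which row $v$ of $Z$ is maximal. The standard model in [14], adopted in [6], has $L=2$ and $\gamma=1$.

### 3.2. Stacking and voting

The stacking and voting stages of SStaGCN assign a class to each node without using the edges. We encode their result as a *vote matrix*, an $N\times K$ matrix whose rows are standard basis vectors. The graph therefore enters the model only through (1).

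### 3.3. Indistinguishable graphs

The closed neighborhood $N_G[v]$ consists of $v$ and its neighbors. Let $\mathcal N(G)$ be the multiset of the $N$ sets $N_G[v]$. It lists these subsets of $V$ without recording which node each belongs to.

**Theorem 1.** *Fix $L\ge1$, $K\ge2$, $\gamma>0$, and hidden widths that are all at least two. For graphs $G$ and $H$ on $V$, the following are equivalent.*

1. *For every vote matrix and all weights, the networks on $G$ and $H$ predict the same class at every node.*
2. *For every real input matrix and all weights of compatible dimensions, they have the same output $Z$.*
3. *Either $G=H$, or else $L$ is even, $\gamma=1$ and $\mathcal N(G)=\mathcal N(H)$.*

**Remark 1.** Votes and predicted classes thus distinguish exactly the same graphs as real features and logits. If $\mathcal N(G)=\mathcal N(H)$, then SStaGCN has the same training objective on both graphs, whatever the features and labels. This remains true with biases or other activation functions.

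An odd depth removes the ambiguity. So does any self-loop weight $\gamma\ne1$, such as the value $\gamma=2$ used in [10]. AdaGCN also escapes it, because the powers it uses include the first.

### 3.4. Counting bounds

From now on $\gamma=1$ and $L$ is even. By Theorem 1, the graphs indistinguishable from $G$ form the class

$$
\mathcal F(G)=\{H:\mathcal N(H)=\mathcal N(G)\}.
$$

Put $m_N=(2\lfloor N/2\rfloor-1)!!$, with $m_1=1$.

**Theorem 2.**

(a) *For every $N$, the maximum of $|\mathcal F(G)|$ over graphs on $N$ nodes is exactly $m_N$.*

(b) *Every graph satisfies $|\mathcal F(G)|\le\sqrt{\det\tilde D}$.*

(c) *Let $\beta_q$ be the supremum of $|\mathcal F(G)|^{2/N}$ over all $N$ and all $N$-node graphs of maximum degree at most $q$. Then $\beta_q=(1+o(1))\,q/e$ as $q\to\infty$.*

Theorem 2 counts labeled graphs, as is appropriate when features and labels are attached to particular nodes. We next count isomorphism types and compare with the linear network obtained by deleting the ReLUs in (1). At even depth, the linear network depends on the graph only through $\hat A^2$.

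**Theorem 3.**

(a) *Every class $\mathcal F(G)$ contains at most $2^{N-1}$ isomorphism types. For $N\ge24$, some class contains at least $2^{\lfloor N/6\rfloor-1}$ types of connected graphs of maximum degree at most $20$.*

(b) *There is a constant $c>0$ such that, for all large $N$, at least $2^{cN\log N}$ pairwise non-isomorphic graphs on $V$ have the same matrix $\hat A^2$.*

**Remark 2.** By complementation, the counts in Theorems 2(a) and 3(a) also hold for simple graphs with a given multiset of open neighborhoods. By [12, Propositions 1 and 2], the Kronecker covers $G\times K_2$ and $H\times K_2$ are isomorphic exactly when $H$ is isomorphic to a graph with the same open neighborhoods as $G$. Hence the largest number of non-isomorphic simple $N$-node graphs with a common Kronecker cover is $2^{\Theta(N)}$.

## 4. Examples

### 4.1. The extremal graphs

Let $N$ be even and let $G$ be the complement of a perfect matching. Its closed neighborhoods are the $N$ sets $V\setminus\{v\}$, whichever matching is used. All $(N-1)!!$ such graphs therefore define the same network. For $N=4$ they are the three labeled 4-cycles.

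Ambiguity does require special structure. By Theorem 1 and [5, 9], a graph with no induced 4-cycle is determined by its network at every depth.

### 4.2. Homophily can be invisible

Let $F$ be a $b$-regular graph and put $Q=I+A_F$. Define $G$ and $H$ on two copies of its node set by

$$
\tilde A_G=\begin{pmatrix}Q&I\\ I&Q\end{pmatrix},\qquad
\tilde A_H=\begin{pmatrix}I&Q\\ Q&I\end{pmatrix}.
$$

The matrices have the same columns, so $\mathcal N(G)=\mathcal N(H)$. Give the two copies different class labels. In $G$, a fraction $b/(b+1)$ of the edges join nodes of the same class. In $H$, no edge does. Nevertheless, every even-depth GCN has identical outputs on the two graphs. When $F$ is a triangle, $G$ is the triangular prism and $H$ is $K_{3,3}$.

### 4.3. The effect of the ReLU

The Clebsch graph is strongly regular with parameters $(16,5,0,2)$, so $\tilde A^2=4I+2J$, where $J$ is the all-ones matrix. It has $1920$ automorphisms. Its $16!/1920>10^{10}$ labeled copies therefore all define the same two-layer linear network. By Theorem 2, at most $15!!=2{,}027{,}025$ of them define any one ReLU network.

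## 5. Conclusion

A GCN of even depth with unit self-loops retains exactly the closed neighborhoods of its graph, and restricting its inputs to votes loses nothing further. We found the worst-case number of compatible graphs exactly, and its order of growth up to isomorphism. These are worst-case results about exact equality, and we make no claim about accuracy on benchmark data. The best exponential base in Theorem 3(a) lies between $2^{1/6}$ and $2$ and remains open. We also do not know whether $\hat A^2$ alone determines every graph with no induced 4-cycle.

## Appendix

We begin with three lemmas. The first is Shearer's entropy inequality.

**Lemma 1** ([7]). *Let $\xi=(\xi_e)_{e\in E}$ be a random vector with finitely many values. If each element of $E$ lies in at least two of the subsets $E_1,\dots,E_N$, then $2\operatorname{Ent}(\xi)\le\sum_i\operatorname{Ent}((\xi_e)_{e\in E_i})$.*

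Let $\mathcal F$ be a nonempty family of graphs on $V$. Call a partition of $V$ into cells $V_1,\dots,V_r$ *admissible* for $\mathcal F$ if, for each $i$, the multiset $\{N_H[v]:v\in V_i\}$ is the same for all $H\in\mathcal F$. The one-cell partition is admissible for $\mathcal F(G)$, and admissibility passes to subfamilies. Call a node $v$ *fixed* if $N_H[v]$ is the same for all $H\in\mathcal F$.

**Lemma 2.** *Suppose that $V_1,\dots,V_r$ is admissible for $\mathcal F$.*

(a) *The number $|N_H[v]\cap V_j|$ does not depend on $H\in\mathcal F$. For any one $j$, splitting every cell according to this number gives an admissible partition.*

(b) *If $v$ is fixed, then making $\{v\}$ a cell and splitting the remaining cells into neighbors and non-neighbors of $v$ gives an admissible partition.*

(c) *If all nodes of a set $R$ are fixed, then the graphs $H-R$, for $H\in\mathcal F$, are distinct and have the same multiset of closed neighborhoods.*

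*Proof.* (a) By symmetry, $|N_H[v]\cap V_j|$ counts the members of the multiset of $V_j$ that contain $v$. It is therefore independent of $H$. Consider the nodes of $V_i$ for which this number is $t$. Their closed neighborhoods are exactly the members $B$ of the multiset of $V_i$ with $|B\cap V_j|=t$.

(b) Separating $v$ removes the same member from the multiset of its cell in every graph. Now apply (a) with $V_j=\{v\}$.

(c) The edges meeting $R$ are the same in all the graphs, so $H-R$ determines $H$. The multiset $\mathcal N(H-R)$ is obtained by discarding the fixed sets $N_H[v]$, $v\in R$, and deleting $R$ from the others. ∎

In particular, all graphs in $\mathcal F(G)$ have the same degree at each node. The next lemma is the main counting tool.

**Lemma 3.** *If a partition with cell sizes $n_1,\dots,n_r$ is admissible for $\mathcal F$, then $|\mathcal F|^2\le\prod_j n_j!$.*

*Proof.* We use induction on $|\mathcal F|$. The case $|\mathcal F|=1$ is clear. Otherwise choose a node $v\in V_i$ that is not fixed, and let $c\ge2$ be the number of values taken by $N_H[v]$. Put $n_j'=|V_j\setminus\{v\}|$. By Lemma 2(a), the number $a_j$ of neighbors of $v$ in $V_j$ is independent of $H$.

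Each value of $N_H[v]$ belongs to the multiset of $V_i$. Each is also specified by choosing $a_j$ neighbors in every cell $V_j$. Hence

$$
c\le n_i\qquad\text{and}\qquad c\le\prod_j\binom{n_j'}{a_j}.
$$

Divide $\mathcal F$ into $c$ subfamilies according to $N_H[v]$. By Lemma 2(b) and induction, each has squared size at most $\prod_j a_j!\,(n_j'-a_j)!$. Using each bound on $c$ once, we obtain

$$
|\mathcal F|^2\le c^2\prod_j a_j!\,(n_j'-a_j)!\le n_i\prod_j n_j'!=\prod_j n_j!.\qquad∎
$$

### Proof of Theorem 1

Clearly (2) implies (1).

**(3) implies (2).** We may assume that $L$ is even, $\gamma=1$ and $\mathcal N(G)=\mathcal N(H)$. The columns of $\tilde A$ are the indicators of the closed neighborhoods, so $\tilde A_H=\tilde A_G\Pi$ for a permutation matrix $\Pi$. Row sums give $\tilde D_H=\tilde D_G$, and column sums give $\tilde D_H=\Pi^{T}\tilde D_G\Pi$. Thus $\Pi$ commutes with $\tilde D_G$. Since $\hat A_H$ is symmetric,

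$$
\hat A_H=\hat A_G\Pi=\Pi^{T}\hat A_G.
$$

If $\sigma$ applies one function to every row of a matrix, then for every $Y$,

$$
\hat A_H\,\sigma(\hat A_HY)=\hat A_G\Pi\,\sigma(\Pi^{T}\hat A_GY)=\hat A_G\,\sigma(\hat A_GY).
$$

Applying this identity to successive pairs of layers proves (2).

**(1) implies (3).** For $T\subseteq V$, take the vote matrix that assigns class 1 to $T$ and class 2 to its complement. For $\theta\ge0$, define

$$
\lambda=\hat A^L\mathbf 1,\qquad z_\theta(T)=\hat A^{L-1}\operatorname{ReLU}\big(\hat A\mathbf 1_T-\theta\hat A\mathbf 1_{V\setminus T}\big).
$$

Every entry of $\lambda$ is positive.

For each $t>0$, there are weights, the same for both graphs, whose output columns are $(z_\theta(T),t\lambda,0,\dots,0)$. Indeed, give two units in the first hidden layer the weights $(1,-\theta)$ and $(1,1)$ on the first two input columns. Their outputs are nonnegative, so later ReLUs do not affect them. Carry them forward with identity weights, and multiply the second by $t$ in the last layer. When $L=1$ we use only $\theta=0$, and a single weight matrix gives these columns.

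Node $v$ receives class 1 exactly when $z_\theta(T)_v\ge t\lambda_v$. Varying $t$, we deduce from (1) that

$$
z^G_\theta(T)_v/\lambda^G_v=z^H_\theta(T)_v/\lambda^H_v\qquad\text{for all }T\text{ and }v.\tag{2}
$$

*Step 1: the $L$-th powers agree.* Take $\theta=0$ and singletons $T$ in equation (2). This gives

$$
(\hat A_H^L)_{uv}=\kappa_u(\hat A_G^L)_{uv},\qquad \kappa_u=\lambda_u^H/\lambda_u^G>0.
$$

The entry $(\hat A^L)_{uv}$ is positive exactly when $u$ and $v$ are at distance at most $L$. Hence the components of $G$ and $H$ have the same node sets. Symmetry of the two matrices forces $\kappa$ to be constant on each component.

On a component, $\hat A$ has the positive eigenvector $(\sqrt{d_v})$ with eigenvalue 1, so its spectral radius is 1. Therefore $\kappa\equiv1$, and

$$
\hat A_G^L=\hat A_H^L,\qquad z_\theta^G(T)=z_\theta^H(T).
$$

If $L$ is odd, a real symmetric matrix has only one real symmetric $L$-th root. Then $\hat A_G=\hat A_H$, and so $G=H$.

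*Step 2: the degrees.* Let $L$ be even. Uniqueness of positive semidefinite roots gives $\hat A_G^2=\hat A_H^2=:S$. On each component $S$ is irreducible. By the Perron–Frobenius theorem, the vectors $(d_v^G)$ and $(d_v^H)$ are proportional there.

If $\gamma=1$, then for either graph and any component $C$,

$$
\sum_{v\in C}d_vS_{vv}=\sum_{v\in C}\sum_{k\in N[v]}\frac1{d_k}=|C|.
$$

In this case the constant of proportionality is 1, and $\tilde D_G=\tilde D_H$.

*Step 3: the neighborhoods.* Let $r=\hat A\mathbf 1$. Choose $\theta$ so large that, for both graphs, $\theta$ times the smallest positive entry of $\hat A$ exceeds $\max_k r_k$. The $k$-th entry of the ReLU in $z_\theta(T)$ is then $r_k$ if $N[k]\subseteq T$, and zero otherwise. For $B\subseteq V$, put

$$
O_B=\{k:N[k]=B\},\qquad y_B=\sum_{k\in O_B}r_k\hat Ae_k.
$$

Then

$$
z_\theta(T)=S^{L/2-1}\sum_{B\subseteq T}y_B.
$$

Möbius inversion gives $S^{L/2-1}y_B^G=S^{L/2-1}y_B^H$. Both vectors lie in the range of $S$, since a symmetric matrix and its square have the same range. As $S$ is injective on its range, $y_B^G=y_B^H$.

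Suppose that $O_B\ne\emptyset$. Every $k\in O_B$ lies in $B$ and has $d_k=\delta:=|B|-1+\gamma$. All these nodes have the same row sum

$$
r_B=\delta^{-1/2}\Big(\sum_{j\in B}d_j^{-1/2}+(\gamma-1)\delta^{-1/2}\Big)>0.
$$

Consequently,

$$
\tilde D^{1/2}y_B=r_B\,\delta^{-1/2}\big(|O_B|\mathbf 1_B+(\gamma-1)\mathbf 1_{O_B}\big).\tag{3}
$$

This vector is positive on $B$. Thus $O_B^G$ is empty exactly when $O_B^H$ is.

If $\gamma=1$, then $\tilde D$ and $r_B$ are the same for both graphs. Equation (3) gives $|O_B^G|=|O_B^H|$ for all $B$, which says that $\mathcal N(G)=\mathcal N(H)$.

If $\gamma\ne1$, note that $B$ lies in one component. By Step 2, the vectors (3) for $G$ and $H$ are positive multiples of each other. The set $O_B$ is where this vector attains its maximum on $B$ if $\gamma>1$, and its minimum on $B$ if $\gamma<1$. Hence $O_B^G=O_B^H$ for all $B$, and $G=H$. ∎

### Proof of Theorem 2

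Write $\mathcal F=\mathcal F(G)$.

**(a)** Section 4.1 gives the lower bound for even $N$. For odd $N$, add an isolated node.

We prove the upper bound by induction on $N$. A graph on at most three nodes is determined by its degrees, so let $N\ge4$. For even $n$, write

$$
m_n^2=\rho_n\,(n-1)!,\qquad \rho_n=\frac{(n-1)!!}{(n-2)!!}.
$$

The sequence $\rho_n$ increases, with $\rho_4=3/2$, $\rho_6=15/8$, $\rho_8>2$ and $\rho_{10}>2.4$. For odd $N$ we have $m_N^2=\rho_{N-1}(N-2)!$.

*Irregular graphs.* The partition by degree is admissible by Lemma 2(a). If it has a singleton cell, that node is fixed. Lemma 2(c) and induction then give $|\mathcal F|\le m_{N-1}\le m_N$.

Otherwise there are at least two cells, each of size at least two. Lemma 3 gives $|\mathcal F|^2\le2(N-2)!$. This is at most $m_N^2$ when $N$ is even or $N\ge9$. For $N=5$ it gives $|\mathcal F|\le\lfloor\sqrt{12}\rfloor=3=m_5$. For $N=7$ it gives $|\mathcal F|\le\lfloor\sqrt{240}\rfloor=15=m_7$.

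*Regular graphs.* Let $G$ be $b$-regular and put $a=N-1-b$. If $a=0$, then $|\mathcal F|=1$. If $a=1$, every member of $\mathcal F$ is the complement of a perfect matching, so $|\mathcal F|\le m_N$.

Suppose that $b\le2$. Nodes adjacent in some $H\in\mathcal F$ lie together in at least two members of $\mathcal N(G)$. The only non-adjacent pairs of $G$ with this property are diagonals of components that are 4-cycles. Since the degrees are prescribed, $H$ is a 4-cycle on each such component and agrees with $G$ elsewhere. Thus $|\mathcal F|\le3^{\lfloor N/4\rfloor}\le m_N$.

Now let $a\ge2$ and $b\ge3$. Choose a node $v$. The set $N_H[v]$ is one of the $b+1$ members of $\mathcal N(G)$ that contain $v$. Hence there is a subfamily $\mathcal F'$ in which $v$ is fixed and $|\mathcal F|\le(b+1)|\mathcal F'|$.

In this subfamily, let $T$ be the set of the $b$ neighbors of $v$, and let $U$ be the set of its $a$ non-neighbors. The partition $\{v\},T,U$ is admissible, so Lemma 3 yields

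$$
|\mathcal F|^2\le(b+1)^2\,b!\,a!=(b+1)\,N!\Big/\binom Na.\tag{4}
$$

If $N$ is even, then $N\ge6$ and $2\le a\le N-4$. The right side of (4) is at most $2(N-2)(N-2)!\le\rho_N(N-1)!=m_N^2$.

If $N$ is odd, then $a$ and $b$ are even, so $b\ge4$. Three cases remain.

*Case 1: $a\ge4$ and $N\ge11$.* Here $4\le a\le N-5$, so (4) is at most $24(N-4)(N-4)!$. For $N\ge11$ we have $10(N-4)\le(N-2)(N-3)$. Hence $|\mathcal F|^2\le2.4\,(N-2)!\le m_N^2$.

*Case 2: $a=2$.* Here $N\ge7$ and $m_N=(b+1)m_{N-3}$, so it suffices to show that $|\mathcal F'|\le m_{N-3}$. Let $T_0$ consist of the nodes of $T$ with fewer than two neighbors in $U$. By Lemma 2(a), this set is the same throughout $\mathcal F'$. Each node of $U$ has exactly one non-neighbor besides $v$, so $|T_0|\le2$.

If $T_0$ is empty, the two nodes of $U$ are non-adjacent. If $T_0=\{w\}$, they are adjacent to each other and both are non-adjacent to $w$. In either event all three nodes of $U\cup\{v\}$ are fixed, and Lemma 2(c) and induction apply.

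If $|T_0|=2$, Lemma 2(a) gives an admissible partition with sizes $1,2,2,N-5$. Then

$$
|\mathcal F'|^2\le4(N-5)!\le\rho_{N-3}(N-4)!=m_{N-3}^2.
$$

*Case 3: $N=9$ and $a=b=4$.* If the number of neighbors in $T$ varies within $T$ or within $U$, Lemmas 2(a) and 3 give $|\mathcal F'|\le\sqrt{3!\,4!}=12$.

Otherwise the bipartite graph between $T$ and $U$ is $x$-regular for some $x$, and 4-regularity forces $1\le x\le3$. Choose $u\in T$ if $x\le2$, and $u\in U$ if $x=3$. The node $u$ has one or two neighbors in its own cell. Each of the at most four values of $N_H[u]$ therefore splits that cell into sizes $1,1,2$, and the other cell into sizes $x,4-x$. Thus $|\mathcal F'|\le4\sqrt{2\cdot6}<14$.

In both situations $|\mathcal F|<70<105=m_9$. This completes the proof of (a).

**(b)** Choose $H$ uniformly from $\mathcal F$. Apply Lemma 1 to its edge indicators, with $E_v$ the set of pairs containing $v$. The set $N_H[v]$ takes at most $d_v$ values, since exactly $d_v$ members of $\mathcal N(G)$ contain $v$. Hence $2\log|\mathcal F|\le\sum_v\log d_v$.

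**(c)** Let $n\in\{q+1,q+2\}$ be even. The $n$-node graph of Section 4.1 has degree $n-2\le q$. By Stirling's formula,

$$
\beta_q\ge((n-1)!!)^{2/n}=(1+o(1))\,q/e.
$$

Disjoint unions give the same lower bound with arbitrarily many nodes.

For the upper bound, put

$$
\alpha=(q!)^{1/q},\qquad s=q^{1/3},\qquad \varepsilon=(1+\ln s)/s.
$$

Take $q$ large enough that $s\le\sqrt\alpha$ and $\varepsilon\le1/2$. Let $V_0=\{v:d_v\le s\}$.

Each $H\in\mathcal F$ has a set $R$ of at most $\varepsilon N$ nodes that meets $N_H[v]$ for every $v\notin V_0$. This is the usual dominating-set argument [3]. Select each node independently with probability $(\ln s)/s$, and add every $v\notin V_0$ whose closed neighborhood was missed. Each such node is added with probability at most $1/s$, so the expected size is at most $\varepsilon N$.

For each $H$, record one such set $R$ together with the sets $N_H[v]$ for $v\in R\cup V_0$. Write $h$ for the binary entropy function in natural units. The number of possible records is at most

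$$
e^{h(\varepsilon)N}(q+1)^{\varepsilon N}s^{|V_0|}.
$$

Among the graphs with a given record, every node of $R\cup V_0$ is fixed. Apply Lemma 2(b) to all these nodes. Every other cell then lies among the neighbors of a node of $R$, so it has size at most $q$. Since $n!\le\alpha^n$ for $n\le q$, Lemma 3 shows that at most $\alpha^{(N-|V_0|)/2}$ graphs share the record. Using $s\le\sqrt\alpha$, we conclude that

$$
|\mathcal F|^{2/N}\le e^{2h(\varepsilon)}(q+1)^{2\varepsilon}\alpha=(1+o(1))\,q/e.\qquad∎
$$

### Proof of Theorem 3

**(a)** The upper bound combines the polarity description of [13] with Sylow's theorem. A related reduction to permutations whose order is a power of two appears in [12].

Call two nodes equivalent if they lie in the same members of $\mathcal N(G)$. Let $\mathcal C$ be the set of equivalence classes, weighted by size. Let $\mathcal B$ be the set of distinct members of $\mathcal N(G)$, weighted by multiplicity. Form a bipartite graph on the disjoint union of $\mathcal C$ and $\mathcal B$ by joining $C$ to $B$ when $C\subseteq B$.

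Let $\Gamma$ be the group of its weight-preserving automorphisms that preserve or exchange the two sides. Let $\Gamma_0$ be the subgroup that preserves them. A member of $\mathcal B$ is determined by the classes it contains, so $\Gamma_0$ acts faithfully on $\mathcal C$. Its order therefore divides $N!$, and its 2-subgroups have order at most $2^{N-1}$.

For $H\in\mathcal F(G)$, two nodes are equivalent exactly when they have the same closed neighborhood in $H$. Sending the class of $v$ to $N_H[v]$ is thus a weight-preserving bijection $\mathcal C\to\mathcal B$. Together with its inverse, it defines an involution $\tau_H$. Symmetry of adjacency shows that $\tau_H\in\Gamma\setminus\Gamma_0$.

Fix a Sylow 2-subgroup $P$ of $\Gamma$. Every $\tau_H$ is conjugate to an element of $P\setminus\Gamma_0$, and

$$
|P\setminus\Gamma_0|=|P\cap\Gamma_0|\le2^{N-1}.
$$

It remains to check that conjugate involutions give isomorphic graphs. Suppose that $\tau_{H'}=g\tau_Hg^{-1}$. Replacing $g$ by $g\tau_H$ if necessary, we may assume $g\in\Gamma_0$. Since $g$ preserves weights, some permutation $\phi$ of $V$ maps every class $C$ onto $gC$. For $u\in C$ and $v\in C'$,

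$$
u\in N_H[v]\iff C\subseteq\tau_HC'\iff gC\subseteq\tau_{H'}gC'\iff\phi(u)\in N_{H'}[\phi(v)].
$$

Thus $H\cong H'$, which proves the upper bound.

For the lower bound, let $t=\lfloor N/6\rfloor\ge4$. Divide $V$ into blocks $V_1,\dots,V_t$ of six nodes, adding the at most five remaining nodes to $V_t$. On the six designated nodes of each block, place either the prism or $K_{3,3}$, labeled as in Section 4.2. Join consecutive blocks completely. The resulting $2^t$ graphs are connected, have maximum degree at most 20, and have the same multiset of closed neighborhoods.

The pairs at distance $t-1$ are exactly those between $V_1$ and $V_t$. For $i\ge2$, the block $V_i$ consists of the nodes at distance $i-1$ from $V_1$. An isomorphism between two of these graphs must therefore preserve or reverse the sequence of blocks. This leaves at least $2^{t-1}$ isomorphism types.

**(b)** Let $n\ge8$ be a power of two, and let $M$ be an $n\times n$ Hadamard matrix, which exists by Sylvester's construction. Let $Q$ be the identity plus the adjacency matrix of the $n$-cycle. Put

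$$
U=\begin{pmatrix}2Q&J\\ J&2Q\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0&M\\ M^{T}&0\end{pmatrix}.
$$

On the $4n$ nodes $(i,s)$, with $1\le i\le2n$ and $s=\pm1$, define

$$
\tilde A_{(i,s),(j,t)}=\tfrac12\big(U_{ij}+st\,\Sigma_{ij}\big).
$$

This is a symmetric zero-one matrix with unit diagonal and row sums $n+6$. Since $\Sigma^2=nI$,

$$
(\tilde A^2)_{(i,s),(j,t)}=\tfrac12\big((U^2)_{ij}+st\,n\,\delta_{ij}\big),\qquad
U^2=\begin{pmatrix}4Q^2+nJ&12J\\ 12J&4Q^2+nJ\end{pmatrix}.
$$

Hence $\hat A^2=\tilde A^2/(n+6)^2$ does not depend on $M$. Permuting the rows of $M$ gives $n!$ distinct graphs with this same square.

Any isomorphism between two of them preserves $\tilde A^2$. An off-diagonal entry of $\tilde A^2$ equals $n/2+4$ exactly when $i$ and $j$ are consecutive on one of the two cycles. These pairs form two disjoint $n$-cycles in which every node has been doubled. That graph has $2(2n)^2\,2^{2n}=8n^24^n$ automorphisms. Our family therefore contains at least

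$$
\frac{n!}{8n^24^n}
$$

isomorphism types. For a general large $N$, choose a power of two with $N/8<n\le N/4$ and add $N-4n$ isolated nodes. The displayed number is then $2^{\Omega(N\log N)}$. ∎
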